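# A global optimization method, EBB, with quasi-polynomial complexity for twice-differentiable nonconvex problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The QBB algorithm of Zhu and Kuno solves twice-differentiable nonconvex programs on an $n$-simplex by branch and bound, and may need exponentially many nodes. We develop an algorithm, EBB, which branches on hyperplanes and reaches the same optimality and feasibility tolerance $\varepsilon$. Suppose that the second derivatives of the nonconvex terms in the edge directions are bounded in absolute value by $\kappa$ throughout the simplex. For $\kappa\ge2\varepsilon$ and polynomially many nonconvex constraints, EBB generates at most
$$\exp\big(O((\kappa/\varepsilon)^2\ln^2(\kappa/\varepsilon)\ln^2 n)\big)$$
nodes. For $\varepsilon$ below order $\kappa\ln^2 n/\sqrt n$, a variant generates at most $(O(\kappa\ln^2n/(\varepsilon\sqrt n)))^{n/2}$ nodes. Lower bounds are proved for all methods that use convex cells and underestimate each function separately by a convex function. When $\varepsilon/\kappa$ lies between $n^{-1/2+\delta}$ and a small constant, they match the first exponent up to the factor $\ln^2(\kappa/\varepsilon)$. They match the second bound up to logarithmic factors in the base and a factor $1-o(1)$ in the exponent.

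**Key words.** *Global optimization, branch and bound, interval Hessian matrix, Bernstein polynomial, relative entropy, quasi-polynomial complexity.*

## 1. Introduction

Process design and phase equilibrium models lead to smooth programs in which both the objective and the constraints are nonconvex. Branch and bound solves such programs with a guarantee. The $\alpha$BB method (Adjiman et al., 1998) derives convex underestimators on boxes from interval Hessian matrices. The QBB method (Zhu and Kuno, 2001) uses quadratics that interpolate at the vertices of a simplex. Its authors prove convergence and observe that their iteration bound is exponential. Later work includes edge-concave and cubic underestimators (Hasan, 2018; Kumar and Bajaj, 2026), and worst-case bounds of order $\varepsilon^{-n/2}$ for constrained problems with Lipschitz gradients (Vinod et al., 2020).

Better dependence on $n$ is known for narrower problems. Without constraints, a grid gives a polynomial-time approximation scheme on the simplex (de Klerk et al., 2008). The sampling method of Althöfer (1994) and Lipton et al. (2003) gives quasi-polynomial schemes for multilinear and polynomial problems (Aaronson et al., 2014; Brandão and Harrow, 2015; Deligkas et al., 2018). The closest work is that of Bernasconi et al. (2026), who treat families of bounded polynomials of fixed degree over convex subsets of the simplex. For fixed $\varepsilon$, a quasi-polynomial bound for smooth functions can be derived by combining such results with Bernstein approximation. However, the degree must then grow like $1/\varepsilon$, and these results either fix the degree or pay for it in the exponent.

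In this paper the convergence theorem of QBB is replaced by a nearly optimal bound on the number of nodes. The main result, Theorem 2.6.1, shows that arbitrary twice-differentiable functions with edge curvature $\kappa$ can be handled with the exponent $(\kappa/\varepsilon)^2$, up to logarithms. Section 3 shows that bilinear functions already require this exponent from separate convex relaxations. Convex terms and the convex feasible region are kept exactly, and no Lipschitz constant enters. For small tolerances and at most $n$ nonconvex constraints, Corollary 2.6.1 improves the usual second-order count $(O(\kappa/\varepsilon))^{n/2}$ by a factor $n^{(1/4-o(1))n}$.

The main new ingredient is Theorem 2.2.2. It shows that the difference of the Bernstein polynomials of degrees $2d$ and $d$ is controlled by $n^{O(d)}$ linear functionals of size $O(\kappa/\sqrt d)$. The other tools are borrowed: edge-concavity (Tardella, 2004), dyadic chaining (Dudley, 1967), the multiplicative weights potential (Arora et al., 2012), and the counting of mistake sequences from online learning (Ben-David et al., 2009).

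## 2. The EBB global optimization algorithm

Let $S\subset\mathbb R^n$ be a simplex with vertices $V^0,\dots,V^n$, and put $N=n+1$. We consider
$$(P)\qquad \min f_0(x)\quad\text{s.t.}\quad f_k(x)\le0\ \ (k=1,\dots,m),\quad x\in X,$$
where $X\subset S$ is nonempty, compact and convex. Each function has the form $f_k=\psi_k+h_k$, with $\psi_k$ continuous and convex on $S$ and $h_k$ of class $C^2$ near $S$. The problem of Zhu and Kuno is the case $X=S$.

An *edge vector* is a difference $V^i-V^l$. A function $h$ has *edge curvature at most $\kappa$* if
$$|v^T\nabla^2h(x)v|\le\kappa\quad\text{for all }x\in S\text{ and all edge vectors }v.$$
We assume this for $h_0,\dots,h_m$, with a known $\kappa>0$.

Let $f^*$ be the optimal value, with $f^*=+\infty$ if (P) is infeasible. A point of $X$ is *$\varepsilon$-feasible* if $f_k\le\varepsilon$ there for all $k\ge1$. An *$\varepsilon$-solution* is either an $\varepsilon$-feasible point with $f_0\le f^*+\varepsilon$, or a correct report of infeasibility. Convex programs are assumed to be solved exactly.

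In this section, barycentric coordinates identify $S$ with
$$\Delta=\{\lambda\in\mathbb R^N:\lambda\ge0,\ \textstyle\sum_i\lambda_i=1\},$$
so the edge vectors become $e_i-e_l$. We write $\partial_v$ for a directional derivative and $\operatorname{osc}\sigma=\max_i\sigma_i-\min_i\sigma_i$.

We use two inequalities of Hoeffding (1963). If $Y$ takes values in an interval of length $b$, then $\ln\mathbb Ee^{\eta Y}\le\eta\mathbb EY+\eta^2b^2/8$. A sum of independent variables with ranges of lengths $b_r$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum b_r^2)$.

### 2.1 Hyperplane partition

A *node* is a pair $(C,\mu)$, where $C\subset X$ is compact and convex and $\mu\in\Delta$ has positive coordinates. The point $\mu$ need not belong to $C$. Given $\sigma\in\mathbb R^N$, a positive bound $b\ge\operatorname{osc}\sigma$ and a threshold $\tau>0$, its *left child* is $(C^-,\mu)$ and its *right child* is $(C^+,\mu^+)$, where
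$$C^-=\{\lambda\in C:\sigma\cdot(\lambda-\mu)\le\tau\},\qquad C^+=\{\lambda\in C:\sigma\cdot(\lambda-\mu)\ge\tau\},$$
$$\mu_i^+=\frac{\mu_ie^{\eta\sigma_i}}{\sum_l\mu_le^{\eta\sigma_l}},\qquad\eta=\frac{4\tau}{b^2}.\tag{1}$$
Progress is measured by the relative entropy $\mathrm{KL}(\lambda\|\mu)=\sum_i\lambda_i\ln(\lambda_i/\mu_i)\ge0$.

**Proposition 2.1.1.** *Every $\lambda\in C^+$ satisfies $\mathrm{KL}(\lambda\|\mu^+)\le\mathrm{KL}(\lambda\|\mu)-2\tau^2/b^2$.*

**Proof.** The change in relative entropy is $-\eta\,\sigma\cdot\lambda+\ln\sum_l\mu_le^{\eta\sigma_l}$. By Hoeffding's first inequality, it is at most $-\eta\tau+\eta^2b^2/8=-2\tau^2/b^2$. ∎

### 2.2 Underestimation function for general nonconvex structures

We first record why edge curvature is the relevant parameter. The sufficiency part below is the edge-concavity argument of Tardella (2004).

**Theorem 2.2.1.** *Let $\mathcal H$ be a nonempty set of symmetric matrices and let $A$ be symmetric. For $h\in C^2$, let $F$ be the quadratic with Hessian $A$ that agrees with $h$ at the vertices of $S$. Then $F\le h$ on $S$ for every $h$ with $\nabla^2h(S)\subset\mathcal H$ if and only if $v^T(A-H)v\ge0$ for all $H\in\mathcal H$ and all edge vectors $v$.*

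**Proof.** Under the condition, $F-h$ is convex on segments parallel to edges. Choose a maximizer of $F-h$ with the fewest positive barycentric coordinates. If two coordinates were positive, transferring all the mass of a suitable one to the other would not decrease $F-h$. Hence the maximizer is a vertex, and the maximum is zero.

Conversely, for $h=\frac12x^THx$, the value of $F-h$ at the midpoint of an edge $v$ is $-\frac18v^T(A-H)v$. ∎

The eigenvalue and Gerschgorin conditions in Theorem 2.2.3 of Zhu and Kuno are therefore sufficient but not necessary. For $h=x_1x_2$ on the triangle with vertices $0,e_1,e_2$, they require quadratic coefficients of at least $1/2$, although $F=0$ is valid.

For a function $\varphi$ on $\Delta$, the Bernstein polynomial of degree $d$ is
$$B_d\varphi(\lambda)=\mathbb E\,\varphi\Big(\frac{e_{I_1}+\dots+e_{I_d}}d\Big),$$
where $I_1,\dots,I_d$ are independent indices with distribution $\lambda$. In particular, $L\varphi:=B_1\varphi$ is the affine interpolant at the vertices.

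**Proposition 2.2.1.** *Let $\varphi$ have edge curvature at most $\kappa$.*

*(a) $|B_d\varphi-\varphi|\le\kappa/(4d)$ on $\Delta$.*

*(b) For every edge vector $v$ and all $\nu,\nu'\in\Delta$, $|\partial_v\varphi(\nu)-\partial_v\varphi(\nu')|\le\kappa\|\nu-\nu'\|_1$.*

**Proof.** (a) The quadratic $L\varphi+\frac\kappa4(\|\lambda\|_2^2-1)$ interpolates $\varphi$ and has second derivative $\kappa$ along every edge. Theorem 2.2.1, applied to $\varphi$ and to $-\varphi$, gives the case $d=1$.

For general $d$, write $\lambda$ as the sum of $d$ copies of $\lambda/d$, and replace these by $e_{I_1}/d,\dots,e_{I_d}/d$ one at a time. Conditionally on the earlier indices, each replacement changes the expectation by $L\chi(\lambda)-\chi(\lambda)$, where $\chi(\nu)=\varphi(z+\nu/d)$ for a fixed $z$. The function $\chi$ has edge curvature at most $\kappa/d^2$. The total change is thus at most $d\cdot\kappa/(4d^2)$.

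(b) If the coordinates of $v$ and of $u$ sum to zero, then
$$\partial_v\partial_u\varphi=-\tfrac12\sum_{i,l}v_iu_l\,\partial^2_{e_i-e_l}\varphi .$$
Hence $|\partial_v\partial_u\varphi|\le\frac\kappa2\|v\|_1\|u\|_1$. Take $u=\nu-\nu'$, use $\|v\|_1=2$, and integrate. ∎

**Definition 2.2.1.** *For indices $i_1,\dots,i_{2d}\in\{0,\dots,n\}$, let*
$$U(i_1,\dots,i_{2d})=\varphi\Big(\frac1{2d}\sum_{r=1}^{2d}e_{i_r}\Big)-2^{-d}\sum_{\zeta\in\{0,1\}^d}\varphi\Big(\frac1d\sum_{p=1}^de_{i_{2p-\zeta_p}}\Big).$$
*For each $w=(i_2,\dots,i_{2d})$, the direction $\sigma_w\in\mathbb R^N$ has coordinates $(\sigma_w)_i=2d\,U(i,w)$.*

The second term of $U$ averages over all ways of keeping one index from each consecutive pair. There are $N^{2d-1}$ directions.

**Theorem 2.2.2.** *Let $\varphi$ have edge curvature at most $\kappa$, and put $P=B_{2d}\varphi-B_d\varphi$.*

*(a) For all $\lambda,\mu\in\Delta$, $|P(\lambda)-P(\mu)|\le\max_w|\sigma_w\cdot(\lambda-\mu)|$.*

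*(b) $\operatorname{osc}\sigma_w\le3\kappa/\sqrt d$ for every $w$.*

*(c) If also $\varphi\in C^3$ and $|\partial_v^2\partial_{v'}\varphi|\le\kappa_3$ on $\Delta$ for all edge vectors $v,v'$, then $\operatorname{osc}\sigma_w\le(\kappa+\kappa_3/8)/d$.*

**Proof.** (a) We have $P(\lambda)=\mathbb E\,U(I_1,\dots,I_{2d})$ for independent indices with distribution $\lambda$. Change their distributions from $\mu$ to $\lambda$ one at a time. The function $U$ is invariant under permutations of the pairs and under exchanges within a pair, so the changed index may be placed first. Each of the $2d$ steps therefore contributes an average over $w$ of $\sigma_w\cdot(\lambda-\mu)/(2d)$.

(b) Fix $w$ and two coordinates $i,l$. Put $g=\partial_{e_i-e_l}\varphi$, $y_t=te_i+(1-t)e_l$, and
$$z=\frac1{2d}\sum_{r=3}^{2d}e_{i_r},\qquad Z=\frac1{2d}\sum_{p=2}^d\xi_p(e_{i_{2p-1}}-e_{i_{2p}}),$$
where the $\xi_p$ are independent uniform signs. Then
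$$U(i,w)=\varphi\Big(z+\frac{e_i+e_{i_2}}{2d}\Big)-\frac12\mathbb E\varphi\Big(z+Z+\frac{e_i}d\Big)-\frac12\mathbb E\varphi\Big(z+Z+\frac{e_{i_2}}d\Big).$$
The last term does not depend on $i$. With $\nu_t=z+y_t/d$, it follows that
$$(\sigma_w)_i-(\sigma_w)_l=\int_0^1\Big[g\Big(\nu_t+\frac{e_{i_2}-y_t}{2d}\Big)-\mathbb E\,g(\nu_t+Z)\Big]dt .$$
All arguments lie in $\Delta$. Proposition 2.2.1(b) now gives
$$|(\sigma_w)_i-(\sigma_w)_l|\le\frac\kappa d+\max_t\big|\mathbb E\,g(\nu_t+Z)-g(\nu_t)\big|.\tag{2}$$

Add the terms of $Z$ one at a time. Each is a symmetric step of $\pm1/(2d)$ times an edge vector, and the intermediate points stay in $\Delta$. By Taylor's formula, every $\chi$ with edge curvature at most $M$ satisfies
$$|\mathbb E\chi(\nu_t+Z)-\chi(\nu_t)|\le(d-1)\frac M{8d^2}\le\frac M{8d}.\tag{3}$$

Since $g$ need not be twice differentiable, we apply (3) to a difference quotient. For $0<s\le1$, let
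$$g_s(\nu)=\frac{\varphi((1-s)\nu+se_i)-\varphi((1-s)\nu+se_l)}s=\int_0^1g((1-s)\nu+sy_t)\,dt .$$
The first expression shows that $g_s$ has edge curvature at most $2\kappa/s$. The second, with Proposition 2.2.1(b), shows that $|g_s-g|\le2\kappa s$. The maximum in (2) is therefore at most $4\kappa s+\kappa/(4sd)$. For $s=1/(4\sqrt d)$ this equals $2\kappa/\sqrt d$, which proves (b).

(c) Here $g$ has edge curvature at most $\kappa_3$. Apply (3) directly to $g$ in (2). ∎

From now on, put
$$J=\max\{1,\lceil\log_2(\kappa/\varepsilon)\rceil\},\qquad K=2^J .$$
For $0\le j<J$, let $\mathcal D_j$ consist of the vectors $\pm\sigma_w$ obtained with $d=2^j$ from $\varphi=h_0,\dots,h_m$. Then
$$|\mathcal D_j|\le2(m+1)N^{2^{j+1}-1}.\tag{4}$$

**Definition 2.2.2.** *For a node $(C,\mu)$ with $C\ne\emptyset$, let*
$$\omega_j=\max_{\sigma\in\mathcal D_j}\max_{\lambda\in C}\sigma\cdot(\lambda-\mu),\qquad\omega=\sum_{j=0}^{J-1}\omega_j ,$$
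*and define the affine functions*
$$H_k(\lambda)=Lh_k(\lambda)+B_Kh_k(\mu)-Lh_k(\mu)-\omega-\frac\kappa{4K}.$$

**Theorem 2.2.3.** *On $C$ we have $0\le h_k-H_k\le2\omega+\varepsilon/2$ for $k=0,\dots,m$.*

**Proof.** Write
$$B_Kh_k-Lh_k=\sum_{j<J}(B_{2^{j+1}}h_k-B_{2^j}h_k).$$
By Theorem 2.2.2(a), the values of this function at $\lambda\in C$ and at $\mu$ differ by at most $\omega$. Proposition 2.2.1(a) then gives $0\le h_k-H_k\le2\omega+\kappa/(2K)$. Finally, $\kappa/K\le\varepsilon$. ∎

A lower bound for (P) on $C$ is thus the value of the convex program
$$(R(C,\mu))\qquad\min\ \psi_0+H_0\quad\text{s.t.}\quad\psi_k+H_k\le0\ \ (k=1,\dots,m),\quad\lambda\in C .$$

### 2.3 Upper bound

The upper bound $\gamma$ is the least objective value among the $\varepsilon$-feasible points found so far. It suffices to test the solutions of the relaxed problems.

### 2.4 Rigorous calculation of the parameters

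Suppose that an interval Hessian matrix of $h_k$ on $S$ has midpoint $M_k$ and radius $W_k$. In the original coordinates one may take
$$\kappa=\max_k\max_{v\text{ edge vector}}\big(|v^TM_kv|+|v|^TW_k|v|\big),$$
which requires no eigenvalue calculation.

By Theorem 2.2.2, the oscillations of the vectors in $\mathcal D_j$ are bounded by $b_j=3\kappa2^{-j/2}$. If all $h_k$ satisfy the hypothesis of part (c), we use $b_j=(\kappa+\kappa_3/8)2^{-j}$ instead. Put
$$a_j=2^{j+2}\ln N+\ln(m+1),\qquad T=\sum_{j=0}^{J-1}b_j\sqrt{a_j},\qquad\tau_j=\frac{\varepsilon b_j\sqrt{a_j}}{4T},\qquad\beta=\frac{8T^2}{\varepsilon^2}.$$
These choices give
$$\sum_j\tau_j=\frac\varepsilon4,\qquad\frac{2\tau_j^2}{b_j^2}=\frac{a_j}\beta .\tag{5}$$

### 2.5 Steps of the global optimization algorithm EBB

**Step 1 – Initialization.** Choose a positive $\mu^0\in\Delta$ and compute the sets $\mathcal D_j$. Set $\gamma=+\infty$, and let the list contain only $(X,\mu^0)$.

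**Step 2 – Selection.** If the list is empty, stop. Return the best stored point, or report infeasibility if there is none. Otherwise remove any node $(C,\mu)$ from the list.

**Step 3 – Lower bound.** If $C$ is empty or $R(C,\mu)$ is infeasible, go to Step 2. Otherwise compute a solution $\lambda^*$ and its value $\ell$.

**Step 4 – Upper bound.** If $\lambda^*$ is $\varepsilon$-feasible and $f_0(\lambda^*)<\gamma$, store it and set $\gamma=f_0(\lambda^*)$. If now $\ell\ge\gamma-\varepsilon$, go to Step 2.

**Step 5 – Partitioning.** Choose $j$ and $\sigma\in\mathcal D_j$ with $\max_{\lambda\in C}\sigma\cdot(\lambda-\mu)>\tau_j$. Add to the list the two children given by (1) with $b=b_j$ and $\tau=\tau_j$. Go to Step 2.

**Remarks.**

(I) Each node requires one relaxed problem and at most $4(m+1)N^{K-1}$ linear maximizations over $C$. If $X$ is a polytope and the $\psi_k$ are affine, all of these are linear programs.

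(II) The underestimators use only the values of each $h_k$ at the $\binom{n+K}K$ grid points with denominator $K$. For fixed $\kappa/\varepsilon$, this number is polynomial in $n$.

### 2.6 Proof of convergence to the global minimum

**Theorem 2.6.1.** *Let $R\ge\max_{\lambda\in X}\mathrm{KL}(\lambda\|\mu^0)$. For every choice made in Steps 2 and 5, EBB returns an $\varepsilon$-solution of (P) after generating at most $4e^{\beta R}$ nodes. For uniform $\mu^0$ one may take $R=\ln N$, with the following consequences.*

*(a) The number of nodes is at most*
$$4\exp\Big(576\,\frac{\kappa^2}{\varepsilon^2}\,\ln N\,\big(J^2\ln N+3\ln(m+1)\big)\Big).$$

*(b) If all $h_k$ satisfy the third-derivative bound of Theorem 2.2.2(c), the number of nodes is at most*
$$4\exp\Big(408\,\frac{(\kappa+\kappa_3/8)^2}{\varepsilon^2}\,\ln N\,\ln\big(N(m+1)\big)\Big).$$

**Proof.** First, Step 5 can always be carried out. If $\omega_j\le\tau_j$ for all $j$, then (5) and Theorem 2.2.3 give $h_k-H_k\le\varepsilon$ on $C$. The point $\lambda^*$ is then $\varepsilon$-feasible with $f_0(\lambda^*)\le\ell+\varepsilon$, so the node is discarded in Step 4.

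Next we count the nodes. The *word* of a node is the sequence of pairs $(j,\sigma)$ used at the right turns on the path from the root to that node.

Along a path of left turns, $\mu$ is constant. Once $(j,\sigma)$ has been used on such a path, all its later cells satisfy $\sigma\cdot(\lambda-\mu)\le\tau_j$, so this pair is not used on it again. Every path of left turns is therefore finite. By induction on the length of a word, the nodes with that word form a single such path.

The first node of this path is the root or a right child. Its cell is nonempty, by the choice in Step 5. Apply Proposition 2.1.1 and (5) to a point of this cell at each right turn above it. Since relative entropy is nonnegative, every word $(j_1,\sigma_1),\dots,(j_r,\sigma_r)$ that occurs satisfies
$$a_{j_1}+\dots+a_{j_r}\le\beta R .$$
By (4) and $N\ge2$,
$$\sum_j|\mathcal D_j|e^{-a_j}\le\sum_{j\ge0}2N^{-2^{j+1}-1}\le\sum_{j\ge0}2^{-2^{j+1}}<\frac12 .$$
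Hence the number of words that occur is at most
$$e^{\beta R}\sum_{r\ge0}\Big(\sum_j|\mathcal D_j|e^{-a_j}\Big)^r\le2e^{\beta R}.$$
The tree is thus finite and has one leaf for each word. Being binary, it has at most $4e^{\beta R}$ nodes.

The leaves cover $X$. Each leaf either contains no feasible point or has a valid lower bound of at least $\gamma-\varepsilon$, for the final $\gamma$. If $\gamma$ is finite, then $\gamma\le f^*+\varepsilon$. If $\gamma=+\infty$, only the first alternative occurs, and (P) is infeasible.

It remains to estimate $\beta=8T^2/\varepsilon^2$. We use $\sum_{j\ge0}2^{-j/2}<3.42$. In case (a),
$$T\le3\kappa\big(2J\sqrt{\ln N}+3.42\sqrt{\ln(m+1)}\big),$$
so $T^2\le72\kappa^2(J^2\ln N+3\ln(m+1))$. In case (b),
$$T\le(\kappa+\kappa_3/8)\big(6.84\sqrt{\ln N}+2\sqrt{\ln(m+1)}\big),$$
so $T^2\le51(\kappa+\kappa_3/8)^2\ln(N(m+1))$ by the Cauchy–Schwarz inequality. ∎

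For small tolerances it is better to begin with a cover of $S$ by smaller copies of itself.

**Corollary 2.6.1.** *Let*
$$t=\Big(\frac n{\ln N\,(\ln^3N+\ln(m+1))}\Big)^{1/2},$$
*and suppose that $\kappa/\varepsilon\ge t$. Then an $\varepsilon$-solution of (P) can be found with at most $(c\kappa/(t\varepsilon))^{n/2}$ nodes, where $c$ is an absolute constant. If $m$ is polynomially bounded in $n$, then $t$ is of order $\sqrt n/\ln^2N$.*

**Proof.** Let $r=\lceil n\sqrt{\kappa/(t\varepsilon)}\rceil\ge n$. For $\lambda\in\Delta$, the fractional parts of the numbers $r\lambda_i$ sum to an integer not exceeding $n$. Hence there is a nonnegative integer vector $z\le r\lambda$ with coordinate sum $r-n$. The simplices $(z+n\Delta)/r$ therefore cover $\Delta$. Their number is
$$\binom rn\le(er/n)^n\le(2e)^n\big(\kappa/(t\varepsilon)\big)^{n/2}.$$

On each of them, the edge curvature is at most $\kappa n^2/r^2\le t\varepsilon$. Run EBB with this curvature bound on each simplex that meets $X$, and return the best point found. In each run $J=O(\ln N)$, so Theorem 2.6.1(a) gives $e^{O(n)}$ nodes. ∎

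**Remarks.**

(I) Suppose that the $h_k$ are polynomials of degree at most $r$, bounded by $1$ on $S$. Markov's inequality on the segments from a point to the vertices bounds each edge derivative by $4r^2$. Iterating gives $\kappa\le(4r^2)^2$ and $\kappa_3\le(4r^2)^3$. For fixed degree, part (b) thus gives $N^{O(\ln(N(m+1))/\varepsilon^2)}$ nodes, in line with the known quasi-polynomial schemes.

(II) Let $X\subset[0,1]^n$ and $S=\{x\ge0:\sum x_i\le n\}$. Give $\mu^0$ the weight $1/2$ at the origin and $1/(2n)$ at the other vertices. Then $\lambda\le2\mu^0$ on $X$, so $R=\ln2$ is admissible. If the Hessian entries are bounded by $1$ on all of $S$, then $\kappa=4n^2$ is admissible. For fixed $\delta$, accuracy $\delta n^2$ is then reached with a number of nodes polynomial in $n$ and $m$. This is a continuous $C^2$ counterpart of the scheme of Arora et al. (1999) for smooth polynomials.

(III) One can take $\kappa$ to be the largest spectral norm of the Hessians times $(\operatorname{diam}S)^2$, but this can overestimate the edge curvature by a factor of order $n$. When that larger quantity is itself $O(\varepsilon)$, Euclidean nets from Maurey's sampling method give polynomially many cells. The next section shows that a bound on $\kappa/\varepsilon$ alone does not allow this.

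## 3. Studies of hard instances

Throughout this section, $S=\{x\in\mathbb R^n:x\ge0,\ \sum x_i\le1\}$. We first show that no simplicial subdivision rule gives QBB the bounds of Section 2.

**Proposition 3.1.** *Let $\eta=\varepsilon/(60n)$ and $f(x)=\eta\sum_i\cos(x_i/\sqrt\eta)$. Then $f$ has edge curvature at most $2$. When $f$ is minimized over $S$ as a generic nonconvex term, QBB needs at least $(9\varepsilon)^{-n/2}$ simplices. This holds for every simplicial subdivision and for both coefficient rules in Theorem 2.2.3 of Zhu and Kuno.*

**Proof.** The Hessian is diagonal with entries in $[-1,1]$, which gives the curvature bound.

Let $v$ be an edge of a final simplex, and let $\alpha_i\ge0$ be the coefficient of $x_i^2$ in its underestimator. If $|v_i|\ge2\pi\sqrt\eta$, the $i$th diagonal entry of the Hessian attains $1$ on this edge, so both rules give $\alpha_i\ge1/2$. At the midpoint of the edge, the underestimator is therefore at most
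$$n\eta-\tfrac14\sum_i\alpha_iv_i^2\le n\eta-\tfrac18\big(\|v\|_2^2-4\pi^2n\eta\big).$$
Termination requires this value to be at least $-n\eta-\varepsilon$. Hence $\|v\|_2^2\le9\varepsilon$. By Hadamard's inequality, each final simplex has volume at most $(9\varepsilon)^{n/2}/n!$, whereas $S$ has volume $1/n!$. ∎

We now allow arbitrary convex cells and underestimators. For a function $f$ that vanishes somewhere on $S$, consider
$$(P_f)\qquad\min f(x)\quad\text{s.t.}\quad-f(x)\le0,\quad x\in S .$$

**Definition 3.1.** *An $\varepsilon$-certificate for $(P_f)$ is a finite cover of $S$ by convex cells, each carrying convex functions $F\le f$ and $G\le-f$, such that $F(x)\ge-2\varepsilon$ at every point of the cell where $G(x)\le0$.*

Every $\varepsilon$-feasible point has value at least $-\varepsilon$. Consider any method that uses convex cells, underestimates the two functions separately by convex functions, and discards cells as in Steps 3 and 4. Its leaves form an $\varepsilon$-certificate. This includes QBB, EBB, and methods that use exact convex envelopes.

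**Proposition 3.2.** *If $x,x'$ lie in one cell of an $\varepsilon$-certificate and $f(x),f(x')<-2\varepsilon$, then $f((x+x')/2)<0$.*

**Proof.** Otherwise $G\le0$ at the midpoint, while convexity gives $F<-2\varepsilon$ there. ∎

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following properties.*

*(a) Fix $0<\delta<1/2$. For all sufficiently large $n$ and all $\varepsilon\in[n^{-1/2+\delta},1/200]$, there is a quadratic $f$ of edge curvature at most $2$ for which every $\varepsilon$-certificate has at least $\exp(c\delta^2\ln^2n/\varepsilon^2)$ cells.*

*(b) For all sufficiently large $n$, there is a quadratic $f$ of edge curvature at most $8$ for which, for every $\varepsilon\le1/4$, every $\varepsilon$-certificate has at least*
$$\Big(\frac c{\varepsilon\sqrt n\,\ln^{3/2}n}\Big)^{\left(\frac12-\frac1{\ln(n-1)}\right)(n-1)}$$
*cells.*

**Proof.** (a) Put
$$p=\lfloor n/2\rfloor,\qquad\theta=100\varepsilon\le\tfrac12,\qquad s=\Big\lceil\frac{\delta\ln n}{4\theta^2}\Big\rceil .$$
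For large $n$ we have $\theta^2s\ge2$ and $s\le pn^{-\delta}$.

Let $\rho$ be the probability that the sum of $s$ independent uniform signs is at least $\theta s$. Let $\theta'\ge\theta$ be the conditional mean of one sign on this event. For independent signs of mean $2\theta$, the event has probability at least $1/2$, by Chebyshev's inequality. The density of that distribution with respect to the uniform one has second moment $(1+4\theta^2)^s$. The Cauchy–Schwarz inequality therefore gives
$$\rho\ge\tfrac14e^{-4\theta^2s}\ge\frac{n^{-\delta}}{4e}.$$

Let $A$ be a random $p\times p$ sign matrix. For a set $I$ of $s$ rows, let $Y_I$ be the set of columns $l$ with $\sum_{i\in I}A_{il}\ge\theta s$. Let $u_I$ and $y_I$ be the uniform probability vectors on $I$ and $Y_I$. Call $I$ *good* if $Y_I\ne\emptyset$ and
$$\|Ay_I-\theta'\mathbf 1_I\|_\infty\le\theta/10 .$$

Given $Y_I$, its columns are independent, and each has mean $\theta'\mathbf 1_I$. Applying Chebyshev's inequality to $|Y_I|$ and Hoeffding's inequality to each row, we find that $I$ fails to be good with probability at most
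$$\frac4{p\rho}+2p\exp(-p\rho\theta^2/400).$$
This tends to zero, because $p\rho\theta^2$ is at least a constant times $n^\delta$. Fix a matrix $A$ for which at least half of the sets $I$ are good.

The fraction of $s$-sets that meet a given one in more than $s/4$ elements is at most $2^s(s/p)^{s/4}\le2^sn^{-\delta s/4}$. Greedy selection thus gives, for large $n$, at least $n^{\delta s/8}$ good sets with pairwise intersections of size at most $s/4$. For distinct selected sets $I,I'$,
$$0.9\theta'\le u_I^TAy_I\le1.1\theta',\qquad u_I^TAy_{I'}\le0.35\theta' .$$

Write the first $2p$ coordinates of $x$ as $(u,y)$, and define $f(x)=\theta'/5-u^TAy$. Its edge curvature is at most $2$. Let $x_I=(u_I/2,y_I/2)$, with a zero appended if $n$ is odd. Then
$$f(x_I)\le\Big(\frac15-\frac{0.9}4\Big)\theta'<-2\varepsilon,\qquad f\Big(\frac{x_I+x_{I'}}2\Big)\ge\Big(\frac15-\frac{2.9}{16}\Big)\theta'>0 .$$
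In particular, $f$ vanishes somewhere on $S$. By Proposition 3.2, no cell contains two of the points $x_I$. Their number is at least
$$n^{\delta s/8}\ge\exp\big(\delta^2\ln^2n/(32\theta^2)\big).$$

(b) Put $q=n-1$ and $\delta=1/\ln q$. Let $o_1,\dots,o_q$ be the orthonormal discrete cosine basis, whose entries have absolute value at most $\sqrt{2/q}$. Take independent Bernoulli variables $\xi_r$ of mean $\delta$, and set
$$A=\sqrt{\frac q{6\ln q}}\ \sum_{r=1}^q(\xi_r-\delta)\,o_ro_r^T .$$
By Hoeffding's inequality, all entries of $A$ lie in $[-1,1]$ with probability at least $1-2/q$. By Markov's inequality, $\sum\xi_r\le2\delta q$ with probability at least $1/2$. Fix an outcome with both properties. Then $A$ has the eigenvalue $-\alpha$, where $\alpha=\sqrt q/(\sqrt6\ln^{3/2}q)$, on a subspace $E$ of dimension $d\ge(1-2\delta)q$.

Write $x=(u,t)$, and define $f(x)=u^TAu-4t+1$. Its edge curvature is at most $8$. On the cube $Q=[0,1/(2q)]^q$ we have $|u^TAu|\le1/4$. Hence, for $u\in Q$, the point
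$$x(u)=\Big(u,\ \frac{u^TAu+1+3\varepsilon}4\Big)$$
lies in $S$ and has $f(x(u))=-3\varepsilon$. Since $f(0)=1$, the function $f$ vanishes somewhere on $S$.

The value of $f$ at the midpoint of $x(u)$ and $x(u')$ is $-3\varepsilon-\frac14(u-u')^TA(u-u')$. For a cell $C$, let $Q_C$ be the closure of $\{u\in Q:x(u)\in C\}$. Proposition 3.2 gives
$$-(u-u')^TA(u-u')\le12\varepsilon\qquad(u,u'\in Q_C).$$
Every section of $Q_C$ parallel to $E$ therefore lies in a ball of radius $\sqrt{12\varepsilon/\alpha}$. The projection of $Q_C$ onto $E^\perp$ lies in a ball of radius $1/(4\sqrt q)$.

For $1\le l\le q$, the unit ball of $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}$, and $(q/l)^l\le e^q$. Fubini's theorem gives, for an absolute constant $c_1\ge1$,
$$\operatorname{vol}Q_C\le c_1^q\Big(\frac\varepsilon{\alpha q}\Big)^{d/2}q^{-(q-d)} .$$
The sets $Q_C$ cover $Q$, which has volume $(2q)^{-q}$. Their number is thus at least
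$$(2c_1)^{-q}\Big(\frac\alpha{\varepsilon q}\Big)^{d/2}.$$
For large $n$ we have $d\ge q/2$, so the first factor can be absorbed into the base. If the base in the statement is at least $1$, the claim follows from $d\ge(1-2\delta)q$. Otherwise the claim is trivial. ∎

Theorem 3.1 concerns separate convex relaxations; it does not say that these particular instances are hard for all algorithms. For general algorithms, quasi-polynomial time is necessary under the Exponential Time Hypothesis, already for free games, which are bilinear problems over a polytope in a simplex (Aaronson et al., 2014). See Golowich (2026) for the dependence on the tolerance.

## 4. Conclusion

EBB gives the same $\varepsilon$-guarantee as QBB with $n^{O(\ln n)}$ nodes, when $\kappa/\varepsilon$ is fixed and the number of nonconvex constraints is polynomial. QBB can need exponentially many nodes under the same assumptions. In the range of Theorem 3.1(a), and among methods with separate convex relaxations, the exponent of EBB is optimal up to a factor $O(\ln^2(\kappa/\varepsilon))$. It is optimal up to a constant when the third edge derivatives are also $O(\kappa)$. For small tolerances, the worst-case count is governed by $(\kappa/(\varepsilon\sqrt n))^{n/2}$, with the losses stated in Corollary 2.6.1 and Theorem 3.1(b).

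The analysis uses two-sided curvature bounds on the whole simplex, whereas the QBB underestimator needs only upper bounds. The constants are large, and no claim is made about practical running time. Whether the factor $\ln^2(\kappa/\varepsilon)$ can be removed for all $C^2$ functions remains open.
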